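# The Number of Least Favorable Priors in Bayesian Minimax Estimation of the Normal Model With a Bounded Prior Covariance Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns conditional Gamma-minimax estimation of a $K$-dimensional normal parameter whose prior covariance matrix lies between two positive definite bounds. The known analytical solutions are certified by one or two priors, and the known numerical method replaces the class of priors by a finite sample. We ask how many priors are needed to reproduce the minimax risk within relative error $\varepsilon$. We show that the worst-case answer is of exact order $\min\{K,\log^2(1/\varepsilon)\}$, whereas an unstructured class can require order $\min\{K,1/\varepsilon\}$. The upper bound comes from an explicit reduction of every problem to one of dimension $O(\log^2(1/\varepsilon))$, uniformly in the data and the covariance bounds. The lower bound comes from an open set of problems that require exactly $K+1$ priors, the largest possible number. Such problems exist with a bound difference arbitrarily close to the identity, for which two priors suffice.**

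***Index Terms*—Core-set, dimension reduction, gamma-minimax, least favorable prior, Löwner order, normal model, robust Bayesian analysis.**

## I. Introduction

We study the normal linear model
$$y\mid\theta\sim\mathcal N(\mathbf C\theta,R_{nn}),\qquad \theta\sim\mathcal N(0,R),\qquad \theta\in\mathbb R^K,$$
with known $R_{nn}\succ0$ and a known design matrix $\mathbf C$ of full column rank. The prior covariance is known only to satisfy $R_{\min}\preceq R\preceq R_{\max}$, where $0\prec R_{\min}\prec R_{\max}$. The posterior is $\mathcal N(\Sigma\eta,\Sigma)$, with
$$\Sigma=(R^{-1}+\Omega)^{-1},\qquad \Omega=\mathbf C^TR_{nn}^{-1}\mathbf C,\qquad \eta=\mathbf C^TR_{nn}^{-1}y .$$
We identify a prior with its posterior covariance $\Sigma$, which ranges over an interval $\mathcal S=\{\Sigma:\Sigma_{\min}\preceq\Sigma\preceq\Sigma_{\max}\}$. Every triple $(\Sigma_{\min},\Sigma_{\max},\eta)$ with $0\prec\Sigma_{\min}\prec\Sigma_{\max}$ arises in this way, as one sees by taking $\Omega$ to be a small multiple of the identity. Under quadratic loss, the conditional Γ-minimax principle [16] leads to
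$$\min_{\hat\theta}\max_{\Sigma\in\mathcal S}f(\hat\theta,\Sigma),\qquad f(\hat\theta,\Sigma)=\|\hat\theta-\Sigma\eta\|^2+\operatorname{tr}\Sigma .\tag{1}$$

Put $D=\Sigma_{\max}-\Sigma_{\min}$ and $\gamma=\eta^TD\eta$. Leamer [11] showed that the posterior means fill an ellipsoid. DasGupta and Studden [8] solved (1) when $D$ is a multiple of the identity. Pham, Bui, and Venkatesh [15] solved it when $\gamma\le1$, and when $\eta$ lies in the top eigenspace of $D$. Their proof of optimality uses one prior in the first case and two in the second [15, Prop. 5]. For all other cases, they replace $\mathcal S$ by $L$ sampled matrices.

This raises a question that does not seem to have been considered: if the priors are chosen as well as possible, how many are needed to make the finite problem as hard as the full one?

General arguments give two bounds. Carathéodory's theorem gives $K+1$ priors. Problem (1) is also a weighted smallest enclosing ball problem, so core-set arguments [3], [7] give $O(1/\varepsilon)$ priors for relative error $\varepsilon$. This order is optimal for general point sets [10]. Support sizes of least favorable priors have also been studied for bounded normal means [4], [6] and for finite observation alphabets [9]. In the Wasserstein model of [14], a single normal prior is least favorable. These works on priors average the risk over the data and do not apply to (1).

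We make two contributions. The first (Theorem 1) improves $O(1/\varepsilon)$ to $O(\log^2(1/\varepsilon))$ through an explicit dimension reduction. The second (Theorem 2) shows that, for every $K\ge2$ and every $\gamma>1$, all $K+1$ priors can be necessary, already at accuracy $\exp(-C_\gamma\sqrt K)$. Together they determine the exact order (Theorem 3).

The squared logarithm is familiar from Newman's theorem on rational approximation [13] and from the singular values of Cauchy matrices [5]. We borrow the use of geometrically spaced nodes from that literature. Al Daas and Gould [1] exploit a related low-rank property of the solutions of trust-region problems. Here the objective is quartic, and the maximizers are coupled through the unknown estimate. In addition, the lower bound has to be realized by a full matrix interval, whose points cannot be chosen individually.

Section II states the results, Section III gives two examples, and Section IV concludes. The longer proofs are in the Appendices.

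*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|z\|_A^2=z^TAz$, and $\preceq$ is the Löwner order. A *mixture* is a probability distribution with finitely many atoms.

## II. The Number of Least Favorable Priors

For a nonempty compact set $\mathcal F\subseteq\mathcal S$, let
$$r(\mathcal F)=\min_{\hat\theta}\max_{\Sigma\in\mathcal F}f(\hat\theta,\Sigma),$$
and let $\hat\theta_{\mathcal F}$ be the minimizer, which is unique by strong convexity. Write $r^*=r(\mathcal S)$ and define
$$L(\varepsilon)=\min\{|\mathcal F|:\ \mathcal F\subseteq\mathcal S,\ r(\mathcal F)\ge(1-\varepsilon)r^*\}.$$
Let $L_K(\varepsilon)$ be the largest value of $L(\varepsilon)$ over all problems of dimension $K$.

We use the coordinates
$$\Sigma=\Sigma_{\max}-D^{1/2}XD^{1/2},\quad 0\preceq X\preceq I,\qquad b=D^{1/2}\eta .$$
Then $\|b\|^2=\gamma$ and $\|Xb-b/2\|\le\sqrt\gamma/2$. If $\hat\theta=\Sigma_{\max}\eta-D^{1/2}z$, then
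$$f(\hat\theta,\Sigma)=\operatorname{tr}\Sigma_{\max}+\|z-Xb\|_D^2-\operatorname{tr}(DX).\tag{2}$$
For a mixture $\pi$ of matrices $X$, put
$$J(\pi)=J_D(\pi)=\mathsf E_\pi\|Xb-\mathsf E_\pi Xb\|_D^2-\mathsf E_\pi\operatorname{tr}(DX).$$
The Bayes risk of the corresponding mixture of posteriors is $\operatorname{tr}\Sigma_{\max}+J(\pi)$. We need two standard facts.

*Lemma 1:* We have $r(\mathcal F)=\operatorname{tr}\Sigma_{\max}+\max_\pi J(\pi)$, where $\pi$ ranges over mixtures on $\mathcal F$. A mixture is optimal if and only if $\mathsf E_\pi\Sigma\eta=\hat\theta_{\mathcal F}$ and each atom maximizes $f(\hat\theta_{\mathcal F},\cdot)$ on $\mathcal F$. If the vectors $\Sigma\eta$, $\Sigma\in\mathcal F$, lie in an affine space of dimension $d$, some optimal mixture has at most $d+1$ atoms.

Thus $L(0)\le K+1$, and $L(0)$ is the smallest number of normal components in a least favorable mixture.

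Call a mixture *reduced* if each atom is either $0$ or $uu^T$, with $\|u\|=1$ and $b^Tu>0$.

*Lemma 2:* Let $\pi$ have atoms $X_i$ with weights $\pi_i$. Put
$$u_i=\frac{X_ib}{\|X_ib\|},\qquad s_i=\frac{\|X_ib\|^2}{b^TX_ib},$$
with $u_i=0$ and $s_i=0$ if $X_ib=0$. Let $\pi^\circ$ give weight $\pi_is_i$ to $u_iu_i^T$ for each $i$, and the remaining weight to $0$. Then $\pi^\circ$ is reduced and
$$J(\pi^\circ)\ge J(\pi)+\sum_i\pi_is_i(1-s_i)\|u_iu_i^Tb\|_D^2.\tag{3}$$
Moreover, $J(\pi^\circ)>J(\pi)$ unless $\pi$ is reduced.

Lemma 2 rests on the rank-one case of the extremal property of shorted operators [2]. Both lemmas are proved in Appendix A.

### A. Upper Bound

Fix $0<\varepsilon\le1/2$ and set
$$l=\lceil\log_2(9/\varepsilon)\rceil,\qquad \tau=2^{-l},\qquad p=7l+12 .$$
We construct a subspace $\mathcal W\subseteq\mathbb R^K$. For $K\le2$, take $\mathcal W=\mathbb R^K$. Otherwise, let $d_1\ge\dots\ge d_K$ be the eigenvalues of $D$, with orthonormal eigenvectors $v_i$, and put
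$$\bar a=d_2/d_1+2\tau,\qquad a_i=d_i/d_1+\tau\in[\tau,\bar a-\tau]\quad(i\ge3).$$
Group the indices $i\ge3$ according to whether $a_i\le\bar a/2$, and according to the integer
$$\big\lfloor\log_2\big(\min\{a_i,\bar a-a_i\}/\tau\big)\big\rfloor\in\{0,\dots,l-1\}.$$
There are at most $2l$ groups. For a group $\mathcal G$, let $b_{\mathcal G}$ be the projection of $b$ onto $\operatorname{span}\{v_i:i\in\mathcal G\}$. Define
$$\mathcal W=\operatorname{span}\{v_1,\ v_2,\ D^jb_{\mathcal G}\ :\ 0\le j<p,\ \mathcal G\text{ a group}\}.$$
Then $\dim\mathcal W\le14l^2+24l+2$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$.

*Theorem 1:* The interval
$$\mathcal S_{\mathcal W}=\{\Sigma:\ \Sigma_{\max}-D^{1/2}\Pi D^{1/2}\preceq\Sigma\preceq\Sigma_{\max}\}$$
satisfies $r(\mathcal S_{\mathcal W})\ge(1-\varepsilon)r^*$. Consequently,
$$L(\varepsilon)\le14l^2+24l+3 .$$

The proof is given in Appendix B.

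If $U$ is an orthonormal basis of $\mathcal W$, maximizing $J$ over mixtures on $\mathcal S_{\mathcal W}$ is the original problem with $(D,b)$ replaced by $(U^TDU,U^Tb)$. In the eigenbasis of $D$, this pair can be formed in $O(Kl^2)$ arithmetic operations. The estimate obtained from the smaller problem has the following guarantee.

*Corollary 1:* If $r(\mathcal F)\ge(1-\varepsilon)r^*$, then
$$\|\hat\theta_{\mathcal F}-\hat\theta_{\mathcal S}\|^2\le\varepsilon r^*,\qquad \max_{\Sigma\in\mathcal S}f(\hat\theta_{\mathcal F},\Sigma)\le(1+\sqrt\varepsilon)^2r^*.$$

*Proof:* Averaging $f(\hat\theta_{\mathcal S},\cdot)$ over an optimal mixture for $\mathcal F$ gives $r^*\ge r(\mathcal F)+\|\hat\theta_{\mathcal S}-\hat\theta_{\mathcal F}\|^2$. The second claim follows because $\sqrt{f(\cdot,\Sigma)}$ is 1-Lipschitz. ∎

### B. Lower Bound

One prior suffices whenever $\gamma\le1$ [15, Th. 1]. Above this threshold, Carathéodory's bound cannot be improved.

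*Theorem 2:* For every $\gamma>1$ there is a constant $C_\gamma$ with the following property. For every $K\ge2$ there is a problem with $\eta^TD\eta=\gamma$ such that
$$L(\varepsilon)=K+1\qquad\text{for all }\ 0\le\varepsilon\le\exp(-C_\gamma\sqrt K).$$
The same holds for all problems in a neighborhood of it. Furthermore, there are problems with $\eta^TD\eta=\gamma$ and $L(0)=K+1$ whose bound difference is arbitrarily close to
$$\operatorname{diag}\Big(1,\frac\gamma{\gamma-1},\dots,\frac\gamma{\gamma-1}\Big).$$

The proof has two parts. Appendix C constructs a function on a sphere in $\mathbb R^{K-1}$ whose average, under a prescribed mean, can be small only for distributions with at least $K$ atoms. Appendix D chooses $D$ so that, after two orders of cancellation, this function governs the conditional risk. The remaining prior is $\Sigma_{\max}$.

### C. The Exact Order

*Theorem 3:* There are absolute constants $c_1,c_2>0$ such that, for all $K\ge2$ and $0<\varepsilon\le1/2$,
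$$c_1\min\{K,\log^2(1/\varepsilon)\}\le L_K(\varepsilon)\le c_2\min\{K,\log^2(1/\varepsilon)\}.$$
Moreover, $L_K(0)=K+1$.

*Proof:* The upper bounds follow from Lemma 1 and Theorem 1, and Theorem 2 gives $L_K(0)\ge K+1$.

For the lower bound, take $\gamma=2$ and $K'=\min\{K,\lfloor C_\gamma^{-2}\log^2(1/\varepsilon)\rfloor\}$. If $K'\le1$, the bound is trivial for small $c_1$. Otherwise Theorem 2 gives a problem of dimension $K'$ with
$$\max_{|\mathcal F|\le K'}r(\mathcal F)<(1-\varepsilon)r^*.\tag{4}$$
Extend it to dimension $K$ by taking $\Sigma_{\min}\oplus tI$, $\Sigma_{\max}\oplus2tI$ and $\eta\oplus0$. By Lemma 1, both risks in (4) are maxima of $\operatorname{tr}\Sigma_{\max}+J$ over fixed compact sets of weights and atoms. They are therefore continuous in $t\ge0$, and at $t=0$ they take their original values. Hence (4) persists for small $t>0$, and $L_K(\varepsilon)\ge K'+1$. ∎

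*Remarks:*

- Taking $\gamma$ large in Theorem 2 makes $D$ arbitrarily close to $I$. Thus no bound on the eccentricity of Leamer's ellipsoid, short of exact sphericity, lowers the worst-case number of priors.
- The lower bound applies to every method that replaces $\mathcal S$ by finitely many priors in order to reproduce its minimax risk, even if the priors are chosen adaptively from the data.
- The constants $c_1$ and $c_2$ are not optimized. The problems in Theorem 2 are finely tuned, and we make no claim about typical problems.

## III. Examples

### A. Three Priors in the Plane

Let $\Sigma_{\min}=I$, $\Sigma_{\max}=\operatorname{diag}(2,14/5)$ and $\eta=(2,0)^T$, so that $\gamma=4$. At $\hat\theta=(16/5,0)^T$, formula (2) gives $f=136/25$ for $X=0$, and
$$f=\frac{136}{25}-\frac{(4\cos^2\psi-3)^2}{5}\qquad\text{for }X=uu^T,\ u=(\cos\psi,\sin\psi)^T.$$
Give weight $7/15$ to $X=0$ and weight $4/15$ to each of $\psi=\pm\pi/6$. The posterior means then average to $\hat\theta$. By Lemmas 1 and 2, $r^*=136/25$ and every optimal mixture is supported on these three matrices. Their posterior means are affinely independent, so $L(0)=3$. For comparison, the formula of [8] gives $(13/4,0)^T$.

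### B. A Class That Is Not an Interval

Let the class consist of $\Sigma_i=I+e_ie_i^T$, $1\le i\le K$, where the $e_i$ are the coordinate vectors, and let $\eta=T(1,\dots,1)^T$. The posterior means form a regular simplex, and any $L$ of these priors have minimax risk $K+1+T^2(1-1/L)$. For large $T$, relative error $\varepsilon$ therefore requires $L\ge1/(\varepsilon+1/K)$. So normality of the priors alone does not give the logarithmic bound of Theorem 1.

## IV. Conclusion

For a normal model with two-sided bounds on the prior covariance, a least favorable mixture can need $K+1$ components. To within relative error $\varepsilon$, however, the minimax risk is attained by $O(\log^2(1/\varepsilon))$ priors from an explicit low-rank subinterval, and this order is optimal. The sharp constant in front of the squared logarithm remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* For every mixture $\pi$ on $\mathcal F$,
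$$r(\mathcal F)\ge\mathsf E_\pi f(\hat\theta_{\mathcal F},\Sigma)=\operatorname{tr}\Sigma_{\max}+J(\pi)+\|\hat\theta_{\mathcal F}-\mathsf E_\pi\Sigma\eta\|^2 .$$
Hence $\operatorname{tr}\Sigma_{\max}+J(\pi)\le r(\mathcal F)$, with equality exactly under the two stated conditions.

Consider the compact set of vectors $\Sigma\eta$ for which $\Sigma$ maximizes $f(\hat\theta_{\mathcal F},\cdot)$ on $\mathcal F$. Its convex hull contains $\hat\theta_{\mathcal F}$, since otherwise a small step in a strictly separating direction would decrease the maximum risk. Carathéodory's theorem gives a mixture with at most $d+1$ atoms satisfying both conditions. ∎

*Proof of Lemma 2:* Since $X_i^2\preceq X_i$, we have $s_i\le1$. If $X_ib\ne0$, then $b^Tu_i>0$, and the Cauchy–Schwarz inequality gives
$$s_iu_iu_i^T=\frac{X_ibb^TX_i}{b^TX_ib}\preceq X_i .$$
In all cases $s_iu_iu_i^Tb=X_ib$, so $\pi$ and $\pi^\circ$ have the same mean of $Xb$. Therefore
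$$J(\pi^\circ)-J(\pi)=\sum_i\pi_i\Big[s_i(1-s_i)\|u_iu_i^Tb\|_D^2+\operatorname{tr}\big(D(X_i-s_iu_iu_i^T)\big)\Big].$$
Every term is nonnegative. Since $D\succ0$, the sum vanishes only if $X_i=s_iu_iu_i^T$ and $s_i\in\{0,1\}$ for all $i$. ∎

## Appendix B: Proof of Theorem 1

Assume $K\ge3$. By rescaling the covariances with $b$ fixed, assume also $d_1=1$. Note that $b\in\mathcal W$. By Lemma 1, it suffices to find a mixture with atoms $X\preceq\Pi$ whose value of $J_D$ is within $9\tau r^*$ of the maximum.

*1) Large $\gamma$:* Let $w_\pm=(b\pm\sqrt\gamma\,v_1)/2\in\mathcal W$, and let $X_\pm$ be the orthogonal projection onto the span of $w_\pm$. Then $X_\pm b=w_\pm$, and the equal mixture of $X_\pm$ has $J_D\ge\gamma/4-1$. Since $r^*\ge\operatorname{tr}\Sigma_{\max}\ge1$, we obtain
$$r^*\ge\max\{1,\gamma/4\}.\tag{5}$$
Every mixture has $J_D\le\gamma/4$. If $\gamma>1/\tau$, the two-point mixture thus loses at most $1\le4\tau r^*$. From now on, $\gamma\le1/\tau$.

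*2) Opening a spectral gap:* Let
$$A=D+\tau I+\tau(v_1v_1^T+v_2v_2^T).$$
Its eigenvalues are $1+2\tau,\ \bar a,\ a_3,\dots,a_K$, and $\tau I\preceq A\preceq2I$. A reduced mixture has $\mathsf E\operatorname{tr}X\le1$ and $\mathsf E\|Xb-\mathsf EXb\|^2\le\gamma/4$. Hence, on reduced mixtures,
$$-2\tau\le J_A-J_D\le\tau\gamma/2.\tag{6}$$
Let $\pi$ maximize $J_A$ and put $z=\mathsf E_\pi Xb$. By Lemmas 1 and 2 applied to $(A,b)$, the mixture $\pi$ is reduced and each atom maximizes $\|z-Xb\|_A^2-\operatorname{tr}(AX)$.

*3) Optimality conditions:* Consider an atom $uu^T$ with $u$ not parallel to $b$, and put $t=b^Tu>0$. The vector $u$ maximizes
$$F(u)=\big((b^Tu)^2-1\big)u^TAu-2(b^Tu)\,z^TAu$$
on the unit sphere. Comparison with $X=0$ gives $F(u)\ge0$. The Lagrange condition is
$$\Lambda(A)u=cb-tAz,\qquad \Lambda(x)=\alpha-(t^2-1)x,\qquad c=t\,u^TAu-z^TAu .\tag{7}$$
Taking the inner product with $u$ gives $\alpha=F(u)+t^2u^TAu\ge t^2\tau$.

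We next use the reflection argument known from trust-region problems [12]. If $u'$ is a unit vector with $b^Tu'=t$, then (7) gives
$$0\le F(u)-F(u')=(u'-u)^T\Lambda(A)(u'-u).$$
Take $u'=u-2(\omega^Tu)\omega$ for a unit vector $\omega\perp b$. This shows $\omega^T\Lambda(A)\omega\ge0$ when $\omega^Tu\ne0$, and by density for all $\omega\perp b$. Some such unit vector lies in $\operatorname{span}\{v_1,v_2\}$, where $\omega^TA\omega\ge\bar a$. Hence $\Lambda(\bar a)\ge0$ if $t>1$. This is also clear if $t\le1$.

It follows that $\Lambda>0$ on $[0,\bar a)$, and
$$\Lambda(x)\ge\tau^2/4\qquad(\tau\le x\le\bar a-\tau).\tag{8}$$
For (8), use $\Lambda(x)\ge\alpha(\bar a-x)/\bar a$ when $t^2\ge1/2$, and $\Lambda(x)\ge x/2$ otherwise.

*4) Eliminating $z$:* Index these atoms by $j\ge1$, with weights $\pi_j$. Let $\pi_0$ be the weight of the projection onto $b$, if it is a nonzero atom, and let $\pi_0=0$ otherwise. Then $z=\pi_0b+\sum_j\pi_jt_ju_j$. Solving this together with (7) gives, for $i\ge3$,
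$$v_i^Tz=\varphi(a_i)\,v_i^Tb,\qquad v_i^Tu_j=\psi_j(a_i)\,v_i^Tb,$$
where
$$\varphi(x)=\frac{\pi_0+\sum_j\pi_jt_jc_j/\Lambda_j(x)}{1+\sum_j\pi_jt_j^2\,x/\Lambda_j(x)},\qquad \psi_j(x)=\frac{c_j-t_jx\varphi(x)}{\Lambda_j(x)} .$$

*5) Polynomial approximation:* Fix a group $\mathcal G$. Let $x_0$ be the midpoint of the range of its numbers $a_i$, and put $\Delta=\min\{x_0,\bar a-x_0\}$. The grouping rule gives $|a_i-x_0|\le\Delta/3$ for $i\in\mathcal G$.

Consider the complex disc $|x-x_0|\le2\Delta/3$. The real affine functions $x$ and $\Lambda_j(x)$ have no zero in $(0,\bar a)$. On the disc, $x/x_0$ and $\Lambda_j(x)/\Lambda_j(x_0)$ therefore lie within $2/3$ of $1$, and their arguments are less than $45^\circ$ in absolute value. Thus $\operatorname{Re}(x/\Lambda_j(x))>0$, and the denominator of $\varphi$ has modulus at least $1$.

On the disc we also have $|x|\le2$ and, by (8), $|\Lambda_j|\ge\tau^2/12$. Since $t_j\le\tau^{-1/2}$ and $|c_j|\le4\tau^{-1/2}$, the functions $\varphi$ and $\psi_j$ are analytic there, with
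$$|\varphi|\le49\tau^{-3},\qquad|\psi_j|\le1224\,\tau^{-11/2}.$$
By Cauchy's estimate, the Taylor polynomial of $\psi_j$ of degree $p-1$ at $x_0$ has error at most $2^{12-p}\tau^{-11/2}$ at each $a_i$, $i\in\mathcal G$. A polynomial of degree less than $p$ in $A$ maps $b_{\mathcal G}$ into $\mathcal W$. Combining the groups, and using $v_1,v_2\in\mathcal W$, we obtain
$$\operatorname{dist}(u_j,\mathcal W)\le2^{12-p}\tau^{-11/2}\|b\|\le\tau .$$

*6) Conclusion:* Replace each $u_j$ by its normalized projection $u_j'$ onto $\mathcal W$, and call the resulting mixture $\pi'$. The matrix $u_ju_j^T-u_j'u_j'^T$ has rank at most two, trace zero, and norm at most $\tau$. So $\operatorname{tr}(DX)$ changes by at most $\tau$, and $Xb$ changes by at most $\tau\sqrt\gamma$.

The standard deviation $(\mathsf E\|Xb-\mathsf EXb\|_D^2)^{1/2}$ then changes by at most $\tau\sqrt\gamma$, and it never exceeds $\sqrt\gamma/2$. Hence $J_D(\pi')\ge J_D(\pi)-\tau(1+\gamma)$. With (6) and (5),
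$$\max J_D-J_D(\pi')\le\tau(3+3\gamma/2)\le9\tau r^*\le\varepsilon r^* .$$
Finally, Lemma 1 applied to $\mathcal S_{\mathcal W}$ gives $L(\varepsilon)\le\dim\mathcal W+1$. ∎

## Appendix C: An Auxiliary Problem on a Sphere

The symbols introduced in Appendices C and D are local to them. Fix $\gamma>1$, let $n=K-1$, and put
$$\delta=\exp(-C_0\sqrt n),\qquad\sigma=\delta^3 .$$
In these two appendices, $Y=O(Z)$ means $\|Y\|\le\exp(C\sqrt n)\,Z$, where $C$ depends only on $\gamma$, and not on $n$ or $C_0$. We use finitely many conditions of the form "$O(\delta^{1/2})$ is small." All of them hold once $C_0$ is large enough in terms of $\gamma$.

Let $x_j=\exp(j/\sqrt n)$ for $1\le j\le n$. The matrix
$$G_{ij}=\frac{2x_ix_j}{x_i+x_j}$$
is the Gram matrix of the linearly independent functions $\sqrt2\,x_j\exp(-x_jt)$ in $L^2(0,\infty)$. Choose a basis $\zeta_1,\dots,\zeta_n$ of $\mathbb R^n$ with Gram matrix $G$, and let $c_j(\zeta)$ denote the coordinates of $\zeta$ in this basis. Cauchy's determinant formula gives
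$$(G^{-1})_{jj}=\frac1{x_j}\prod_{i\ne j}\coth^2\frac{|i-j|}{2\sqrt n}\le\exp\Big(4\sqrt n\int_0^\infty\log\coth\frac t2\,dt\Big)=\exp(\pi^2\sqrt n).$$
Thus $G$, $G^{-1}$, the vectors $\zeta_j$ and the functionals $c_j$ are all $O(1)$.

Define a vector $e$ and a matrix $N$ by $e^T\zeta_j=x_j$ and $N\zeta_j=x_j\zeta_j$. Testing on the basis shows that
$$N+N^T=2ee^T.\tag{9}$$
Taking traces gives $\|e\|^2=\sum_jx_j\ge1$. Hence $v=e-\sum_j\zeta_j$ is orthogonal to $e$. All of $e$, $N$ and $v$ are $O(1)$.

For $\zeta\in\mathbb R^n$, define
$$x=e^T\zeta,\qquad h=\|\zeta\|^2-x,\qquad \Phi=N(\zeta-\delta v)-x\zeta,\qquad \phi=\frac{\|\Phi\|^2+h^2}{1+\|\zeta\|^2}.$$
By (9),
$$\|\Phi\|^2-x^2h=\|N(\zeta-\delta v)\|^2+2\delta x\,\zeta^TNv-x^3.\tag{10}$$
Call $\zeta$ *far* if $\|\zeta\|\ge2\|e\|$, and *near* otherwise. Then
$$\text{far:}\ \ h\ge\tfrac12\|\zeta\|^2,\ \ \phi\ge\tfrac18\|\zeta\|^2\ge\tfrac12;\qquad\qquad\text{near:}\ \ \Phi,\,h=O(\sqrt\phi).\tag{11}$$

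*Lemma 3:*

1. If $\zeta_*=\delta e+O(\sigma)$, there is a mixture $\nu$ on the sphere $\{h=0\}$ with $\mathsf E_\nu\zeta=\zeta_*$ and $\mathsf E_\nu\|\Phi\|^2=O(\sigma)$.
2. If a mixture $\nu$ on $\mathbb R^n$ has $\mathsf E_\nu\zeta=\delta e+O(\sigma)$ and $\mathsf E_\nu\phi=O(\sigma)$, then it has at least $n+1$ atoms.

*Proof:* 1) We have $h(\zeta_j)=0$ and $\Phi(\zeta_j)=-\delta Nv$. Let $\zeta_0=\delta v+\beta e$, where $\beta=O(\delta^2)$ is the smaller root of $\beta(1-\beta)=\delta^2\|v\|^2/\|e\|^2$. Then $h(\zeta_0)=0$ and
$$\Phi(\zeta_0)=\beta Ne-\beta\|e\|^2\zeta_0=O(\delta^2).$$
Since $\zeta_0=O(\delta)$, the system
$$\sum_{j\ge1}\nu_j(\zeta_j-\zeta_0)=\zeta_*-\zeta_0=\delta\sum_{j\ge1}\zeta_j+O(\delta^2)$$
has a solution with $\nu_j=\delta+O(\delta^2)>0$. Give weight $\nu_j$ to $\zeta_j$ and the remaining weight to $\zeta_0$. The mean is $\zeta_*$, and $\mathsf E_\nu\|\Phi\|^2=O(\delta^3)$.

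2) We have $|x|\le x+O(\sqrt\phi)$ everywhere. This follows from (11), using $x\ge-|h|$ at near points and $x=O(\|\zeta\|)$ at far points. Since $\mathsf E_\nu\sqrt\phi=O(\delta^{3/2})$, we get $\mathsf E_\nu|x|=O(\delta)$. In particular, some atom has $x<1$.

Let $I_j$ be the open interval with center $x_j$ and radius $1/(2\sqrt n)$. These $n$ intervals are disjoint subsets of $(1,\infty)$. It remains to show that each contains the value of $x$ at some atom. The definition of $\Phi$ gives
$$(x_j-x)\,c_j(\zeta-\delta v)=c_j(\Phi)+\delta x\,c_j(v).$$
So at a near point with $x\notin I_j$,
$$c_j(\zeta-\delta v)=O(\sqrt\phi+\delta|x|).$$
By (11), this bound also holds at every far point. If no atom had $x\in I_j$, we would get $\mathsf E_\nu c_j(\zeta-\delta v)=O(\delta^{3/2})$. But this expectation equals $\delta\,c_j(e-v)+O(\sigma)=\delta+O(\delta^3)$, a contradiction. ∎

## Appendix D: Proof of Theorem 2

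*1) The problem:* Put
$$a=\frac1{\gamma-1},\qquad k=1+a=\gamma a,\qquad \alpha=\frac{1+\gamma\delta}{\gamma+2},\qquad\kappa=1-2\alpha\in[\tfrac14,1].$$
Define polynomials in $\zeta$ by
$$\rho=\|\zeta-\alpha e\|^2,\qquad \ell=\kappa x+\alpha^2\|e\|^2,\qquad P=\ell^3+\kappa^3(\|\Phi\|^2-x^2h).$$
Then $\rho=h+\ell$. By (10), the cubic terms of $P$ cancel, so $P$ has degree at most two and coefficients $O(1)$. Set
$$H=1-2a\sigma\ell,\qquad q=H+k\sigma\rho-ak\sigma^2\ell^2-a^2k\sigma^3P .$$

Let $\xi(\zeta)=(1,\sqrt\sigma(\zeta-\alpha e))\in\mathbb R^K$, so that $\|\xi\|^2=1+\sigma\rho$. Since $q$ is quadratic, there is a unique symmetric matrix $D$ with $\xi^TD\xi=q$. Reading off the coefficients gives
$$D=\operatorname{diag}(1,k,\dots,k)+O(\sqrt\sigma)\succ0.\tag{12}$$
Take $b=\sqrt\gamma\,(1,0,\dots,0)^T$, $\Sigma_{\min}=I$, $\Sigma_{\max}=I+D$ and $\eta=D^{-1/2}b$.

*2) The cancellation:* Define
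$$S=H-\frac{1-a\sigma\rho}{1+\sigma\rho}\,q .$$
Expanding, and using $k=1+a$ and $\rho=h+\ell$, we find
$$\begin{aligned}(1+\sigma\rho)S&=ak\sigma^2(\rho-\ell)^2-a^2k\sigma^3\ell^2\rho+a^2k\sigma^3(1-a\sigma\rho)P\\&=a^2k\sigma^3\Big[\frac{h^2}{a\sigma}+\kappa^3\|\Phi\|^2-(\ell^2+\kappa^3x^2)h-a\sigma\rho P\Big].\end{aligned}$$
On the sphere $\{h=0\}$ we have $\zeta=O(1)$, and so
$$S=O(\sigma^3\|\Phi\|^2+\sigma^4)\qquad\text{if }h=0.\tag{13}$$

For general $\zeta$, the last two terms in the bracket are together at most $h^2/(2a\sigma)+O(\sigma)(1+\|\zeta\|^2)^2$ in absolute value. By (11), $(1+\|\zeta\|^2)^2\le O(1)+16h^2$. The bracket is therefore at least $\kappa^3(\|\Phi\|^2+h^2)-O(\sigma)$. Since $1\le1+\sigma\rho\le2(1+\|\zeta\|^2)$, we obtain
$$S\ge\tfrac12a^2k\kappa^3\sigma^3\phi-O(\sigma^4)\qquad\text{on }\mathbb R^n.\tag{14}$$

*3) Completing the square:* We claim that
$$q=q_*H^2+k\sigma\|\zeta-\zeta_*\|_B^2\tag{15}$$
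for some $q_*=1+O(\sigma)$, $B=I+O(\sigma)$ and $\zeta_*=\delta e+O(\sigma)$.

Since $\alpha-\kappa/\gamma=\delta$, we have $\rho+2\ell/\gamma=\|\zeta-\delta e\|^2+\lambda_0$ for a constant $\lambda_0=O(1)$. For $|\lambda-\lambda_0|\le1$,
$$\frac{q-(1+k\sigma\lambda)H^2}{k\sigma}=\|\zeta-\delta e\|^2+\lambda_0-\lambda+E_\lambda(\zeta),$$
where $E_\lambda$ is a quadratic polynomial with coefficients $O(\sigma)$. The minimum over $\zeta$ is attained at $\delta e+O(\sigma)$, is continuous in $\lambda$, and equals $\lambda_0-\lambda+O(\sigma)$. It therefore vanishes for some $\lambda$, which gives (15).

*4) The value of a reduced mixture:* Every nonzero atom of a reduced mixture $\pi$ equals $\xi\xi^T/\|\xi\|^2$ for a unique $\zeta$. For this atom,
$$Xb=\frac{\sqrt\gamma\,\xi}{1+\sigma\rho},\qquad \operatorname{tr}(DX)=\frac q{1+\sigma\rho}.$$
Write its weight as $m(1+\sigma\rho)\,\nu(\{\zeta\})$, where $\nu$ is a mixture on $\mathbb R^n$ and $0\le m\le1$. If there is no nonzero atom, take $m=0$ and any $\nu$. Conversely, every pair $(m,\nu)$ with $m\ge0$ and $m\,\mathsf E_\nu(1+\sigma\rho)\le1$ defines a reduced mixture.

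With $\bar\zeta=\mathsf E_\nu\zeta$, we have $\mathsf E_\pi Xb=\sqrt\gamma\,m\,\xi(\bar\zeta)$. Therefore
$$\begin{aligned}J(\pi)&=m\,\mathsf E_\nu\Big[\Big(\frac\gamma{1+\sigma\rho}-1\Big)q\Big]-\gamma m^2q(\bar\zeta)\\&=(\gamma-1)m\big(H(\bar\zeta)-\mathsf E_\nu S\big)-\gamma m^2q(\bar\zeta).\end{aligned}$$
Put $m_0=(\gamma-1)/(2\gamma q_*)$ and $J_0=\gamma q_*m_0^2$. By (15),
$$J_0-J(\pi)=\gamma q_*\big(mH(\bar\zeta)-m_0\big)^2+\gamma k\sigma m^2\|\bar\zeta-\zeta_*\|_B^2+(\gamma-1)m\,\mathsf E_\nu S.\tag{16}$$

Choose $\nu$ from part 1 of Lemma 3, and take $m=m_0/H(\zeta_*)$. This pair is admissible, because $m\,\mathsf E_\nu(1+\sigma\rho)=(\gamma-1)/(2\gamma)+O(\sigma)$. By (13) and (16), the maximum $J^*$ of $J$ satisfies
$$J^*\ge J_0-O(\sigma^4).\tag{17}$$

*5) Nearly optimal reduced mixtures:* We claim that a reduced mixture with $J(\pi)\ge J^*-\sigma^4$ has at least $K$ nonzero atoms, and that their total weight is less than $1/2$.

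Combining (14), (16) and (17) gives
$$mH(\bar\zeta)=m_0+O(\sigma^2),\qquad m(\bar\zeta-\zeta_*)=O(\sigma^{3/2}),\qquad m\,\mathsf E_\nu\phi=O(\sigma).$$
The affine function $H-1$ has coefficients $O(\sigma)$, so the first two relations imply $m=(\gamma-1)/(2\gamma)+O(\sigma)$. Hence $\bar\zeta=\delta e+O(\sigma)$ and $\mathsf E_\nu\phi=O(\sigma)$. By part 2 of Lemma 3, $\nu$ has at least $n+1=K$ atoms.

By (11), $\mathsf E_\nu\rho=O(1)$. The total weight of the nonzero atoms is thus $m+O(\sigma)<1/2$, which proves the claim.

*6) Arbitrary mixtures:* Suppose that a mixture $\pi$ with at most $K$ atoms satisfies $J(\pi)\ge J^*-\sigma^{10}$. Step 5 applies to its reduction $\pi^\circ$. So $\sum_i\pi_is_i<1/2$, and some $s_i<1/2$. For this index, (3) gives
$$\pi_is_i\|u_iu_i^Tb\|_D^2\le2\sigma^{10}.$$

In $\pi^\circ$, move the weight $\pi_is_i$ from $u_iu_i^T$ to $0$. The term $\mathsf E\operatorname{tr}(DX)$ does not increase. The standard deviation of $Xb$ in the $D$-norm is $O(1)$ and changes by at most $\sqrt2\,\sigma^5$. We obtain a reduced mixture with at most $K-1$ nonzero atoms and
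$$J\ge J^*-O(\sigma^5)\ge J^*-\sigma^4,$$
which contradicts Step 5.

By Lemma 1, every $\mathcal F$ with $|\mathcal F|\le K$ therefore satisfies $r(\mathcal F)<r^*-\sigma^{10}$. Since $r^*=O(1)$ and $\sigma^{10}=\exp(-30C_0\sqrt n)$, fixing $C_0$ gives a constant $C_\gamma$ with
$$\max_{|\mathcal F|\le K}r(\mathcal F)<\big(1-\exp(-C_\gamma\sqrt K)\big)r^* .$$
Together with $L(0)\le K+1$, this proves the first assertion. Both sides are continuous in $(\Sigma_{\min},\Sigma_{\max},\eta)$, because Lemma 1 expresses the risks as maxima over fixed compact sets of weights and atoms. The inequality thus persists in a neighborhood. The last assertion follows from (12) by letting $C_0\to\infty$. ∎
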